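# Exact Rates for Nonstationary Regression under Structured Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution drift is usually handled by down-weighting old observations and accepting the remaining drift as bias. This article shows that the drift can be learned when the changes of the regression function lie in a function class, and determines how well. For every bounded symmetric convex class of changes and every order of smoothness in time, we characterize the minimax cost of drift in one-step-ahead prediction, up to constants that do not depend on the class. This cost is a sum of stationary minimax risks over dyadic time scales. It is also an entropy integral, which at temporal smoothness $1/2$ is Dudley's integral. With entropy exponent $\alpha$ and temporal smoothness $\nu$, the rate is $n^{-2/(2+\max\{\alpha,1/\nu\})}$, with exactly one additional logarithm when $\alpha=1/\nu$. Empirical risk minimization on a sliding window cannot beat $n^{-2/(2+\alpha+1/\nu)}$, whatever the window length and hypothesis class. We extend the upper bounds to mixing data, unknown smoothness, nonconvex classes and unknown covariate shift.

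## 1 Introduction

Suppose we observe $(Y_1,Z_1),\dots,(Y_n,Z_n)$, with regression functions $h_1,\dots,h_n$ that change over time. How well can we estimate the next one, $h_{n+1}$?

The standard method is weighted empirical risk minimization (ERM). One chooses weights $w$ and a hypothesis class suited to the effective sample size $1/\|w\|_2^2$. The fit $\hat h_w$ estimates the weighted oracle $h_w^*$, which equals $\sum_t w_th_t$ when the covariate law is fixed. Brock and Nagler (2026a) analyze this method through the inequality

$$
\|\hat h_w-h_{n+1}\|^2\lesssim\underbrace{\|\hat h_w-h_w^*\|^2}_{\text{learning error}}+\underbrace{\|h_w^*-h_{n+1}\|^2}_{\text{drift error}}.
$$

They treat the second term as unlearnable and choose $w$ to balance the two. They also note that generic lower bounds are missing, and they ask for general models of nonstationarity in which drift costs little.

We consider models in which the changes of $h_t$ belong to a function class $\mathcal G$. Let $h_{(j)}$ be the weighted oracle of a window of length about $2^j$. Then

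$$
h_{n+1}\approx h_{(0)}=\underbrace{h_{(J)}}_{\text{long-run model}}+\sum_{j=1}^J\underbrace{\bigl(h_{(j-1)}-h_{(j)}\bigr)}_{\text{drift at scale }2^j},\qquad 2^J\asymp n.\tag{1}
$$

A short window contains few observations, but its term in (1) lies in a small multiple of $\mathcal G$ and is correspondingly easy to estimate. We show that estimating every term is optimal, and that the costs of the terms add up.

### Contributions

**The exact cost of drift.** Let $M_s(\mathcal F)$ be the minimax risk over a class $\mathcal F$ given $s$ iid observations. Let the drift over $s$ steps lie in $\kappa s^\nu\mathcal G$. Theorem 3.2 shows that its minimax cost is of order

$$
\sum_{s\lesssim n\text{ dyadic}}M_s(\kappa s^\nu\mathcal G),
$$

and expresses this sum as an entropy integral. The upper and lower bounds hold for each individual class. They need no regularity of its entropy and differ by no logarithm.

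**Limits of a single weight vector.** Proposition 3.4 shows that every order-invariant procedure on a window is polynomially suboptimal for classes of polynomial entropy. The same holds for every weighted linear smoother. For Lipschitz functions whose rate of change is also a Lipschitz function, these methods cannot beat $n^{-1/2}$, while the minimax risk is $n^{-2/3}\log n$.

**Dependence, adaptation and covariate shift.** Theorem 4.1 covers mixing data and adapts to the unknown drift. Theorem 4.2 covers nonconvex classes and unknown, changing covariate laws by repeated least-squares fitting on shrinking windows.

### Related work

Most theory for learning under drift restricts the size of the changes and selects one window or weight vector (Barve and Long, 1997; Mohri and Muñoz Medina, 2012; Hanneke and Yang, 2019; Mazzetto and Upfal, 2023; Huang and Wang, 2025). The closest results are those of Brock and Nagler (2026a,b) and Capponi et al. (2025), who tune the window and the model complexity jointly. Our gain comes from restricting the shape of the changes as well. It therefore does not contradict optimality results for windows under size restrictions alone. Vogt (2012) studies kernel estimators for locally stationary regression, and Baby et al. (2025) use wavelets in time to adapt to unknown drift.

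The replacement of a sum of exponents by a maximum is familiar from mixed smoothness (Smolyak, 1963; Neumann, 2000; Lin, 2000). Bigot and Sapatinas (2012) apply related wavelet methods to time-dependent functions. These statistical results concern particular tensor-product classes and risks integrated over all variables. Park and Muandet (2022) treat smooth paths with derivatives in a general set, and their entropy bound has the sum of the two exponents. For stationary problems, entropy characterizations of minimax risk are due to Birgé (1983), Yang and Barron (1999) and Neykov (2023), among others. We know of no earlier characterization up to constants for general classes of drift.

Several ingredients are borrowed. The telescoping sum (1) is the device behind sparse grids and multilevel Monte Carlo (Giles, 2008), and its two-term version is offset transfer learning (Du et al., 2017). Each term is fitted by a minimum-distance rule in the spirit of Yatracos (1985) and Juditsky and Nemirovski (2020). The adaptive version follows the Dantzig selector (Candès and Tao, 2007). The joint use of $\beta$- and $\rho$-mixing follows Brock and Nagler (2026a).

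## 2 Setup and notation

Let $X_t=(Y_t,Z_t)$ for $1\le t\le n+1$, where $|Y_t|\le2$ and $Z_t$ takes values in a standard Borel space. Put $h_t(z)=\mathbb E[Y_t\mid Z_t=z]$. An estimator uses $X_1,\dots,X_n$. We call $n+1-t$ the *lag* of time $t$.

Except in Section 4.2, every $Z_t$ has the same known law $Q$, which may be arbitrary. The norm and inner product of $L_2(Q)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The excess square loss of $\hat h$ on an independent copy of $X_{n+1}$ is $\|\hat h-h_{n+1}\|^2$.

Let $N(u,\mathcal F)$ be the least number of closed $L_2(Q)$-balls of radius $u$, centered in $\mathcal F$, that cover $\mathcal F$. Its sup-norm analogue is $N_\infty$. Define

$$
M_s(\mathcal F)=\inf_{\hat h}\sup\mathbb E\|\hat h-h\|^2,\qquad
\mathcal E_s(\mathcal F)=\inf_{u>0}\Bigl\{u^2+\frac{\log N(u,\mathcal F)}s\Bigr\}.
$$

The supremum is over iid samples of size $s$ with $Z\sim Q$, $|Y|\le2$ and regression function $h\in\mathcal F$. In $\mathcal E_s$, any real $s>0$ is allowed.

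To measure dependence, let $\beta(k)$ be the supremum over $t$ of the total variation distance between the joint law of $(X_i)_{i\le t}$ and $(X_i)_{i\ge t+k}$ and the product of their laws. Let $\rho(k)$ be the supremum over $t$ of the maximal correlation between $X_t$ and $X_{t+k}$. Given $\delta\in(0,1/2]$, fix a number $K$ and an integer $m\ge1$ with

$$
K\ge1+2\sum_{k\ge1}\rho(k),\qquad\frac nm\,\beta(m)\le\delta.
$$

For independent data we take $K=m=1$. Outside the examples with polynomial entropy, the constants in $\lesssim$ and $\asymp$ depend only on the smoothness parameters $r$ and $\nu$ below.

## 3 Exact rates under smooth drift

### 3.1 Assumptions

Fix an integer $r$ with $1\le r\le n$, a smoothness $\nu\in(0,r]$ and an amplitude $L\in(0,1]$. Write $\Delta_q^rg_t=\sum_{k=0}^r(-1)^k\binom rk g_{t-kq}$.

**(A1)** The classes $\mathcal H$ and $\mathcal G$ consist of functions bounded by $1$. The class $\mathcal H$ is nonempty. The class $\mathcal G$ is convex and symmetric, and $R_{\mathcal G}=\sup_{g\in\mathcal G}\|g\|>0$.

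**(A2)** We have $h_t=f+g_t$ with $f\in\mathcal H$ and $g_t\in L\mathcal G$, and

$$
\Delta_q^rg_t\in L(q/n)^\nu\,\mathcal G\qquad\text{for all integers }q\ge1\text{ and }rq<t\le n+1.
$$

The base class $\mathcal H$ need not be convex and may be much larger than $\mathcal G$. For $r=1$, the last condition says that $h_t-h_s\in\kappa|t-s|^\nu\mathcal G$ with $\kappa=Ln^{-\nu}$. This is the smooth-drift condition of Brock and Nagler (2026a, Example 4.2), with $\mathcal G$ in place of the $L_2$ unit ball.

**Example 3.1 (Turnover).** Let $\mathcal H$ be convex and $h_1\in\mathcal H$. Suppose a fraction $\pi\le1/(2n)$ of the population is replaced at each step, so that $h_{t+1}=(1-\pi)h_t+\pi v_t$ for arbitrary $v_t\in\mathcal H$. Then (A2) holds with $\mathcal G=(\mathcal H-\mathcal H)/2$, $r=\nu=1$ and $L=2\pi n$. Here the drift inherits its structure from the model itself.

### 3.2 Main result

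Let $R_n^*=\inf_{\hat h}\sup\mathbb E\|\hat h-h_{n+1}\|^2$, where the supremum is over independent observations satisfying (A2). Set

$$
J=\lfloor\log_2(n/r)\rfloor,\qquad\omega_j=L(2^j/n)^\nu,\qquad\Gamma(u)=\log N(u,\mathcal G),
$$

and

$$
I_n=\inf_{0<\eta\le1}\Bigl\{L^2\eta^2+\int_\eta^1\Bigl(\frac{L\,u\,\Gamma(u)^\nu}{n^\nu}\Bigr)^{2/(2\nu+1)}\frac{du}u\Bigr\}.
$$

**Theorem 3.2.** *Under (A1),*

$$
I_n\asymp\sum_{j=0}^JM_{2^j}(\omega_j\mathcal G)\asymp\sum_{j=0}^J\mathcal E_{2^j}(\omega_j\mathcal G)\tag{2}
$$

*and*

$$
M_n(\mathcal H)+I_n\;\lesssim\;R_n^*\;\lesssim\;\mathcal E_n(\mathcal H)+I_n.\tag{3}
$$

*In particular, $R_n^*\asymp I_n$ when $\mathcal H=\{0\}$. All constants depend only on $r$ and $\nu$.*

The two terms involving $\mathcal H$ are purely stationary quantities. They have the same order when, for example, $\log N(u,\mathcal H)\asymp u^{-\alpha}$ (Yang and Barron, 1999).

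**The estimator.** Define weights $w^{(j)}$, for $0\le j\le J$, by

$$
\sum_{t=1}^nw_t^{(j)}x_t=2^{-j}\sum_{q=1}^{2^j}\sum_{k=1}^r(-1)^{k+1}\binom rk x_{n+1-kq}.
$$

For $r=1$ these are uniform windows. In general, $\|w^{(j)}\|_\infty\le2^{r-j}$ and $\|w^{(j)}\|_1\le2^r$. Put

$$
h_{(j)}=\sum_tw^{(j)}_th_t,\quad d_j=h_{(j-1)}-h_{(j)},\quad S_j(v)=\sum_tw_t^{(j)}Y_tv(Z_t),\quad T_j=S_{j-1}-S_j.
$$

Then $\mathbb ES_j(v)=\langle h_{(j)},v\rangle$ and $\mathbb ET_j(v)=\langle d_j,v\rangle$. The difference $h_{n+1}-h_{(j)}$ is the average of $\Delta_q^rg_{n+1}$ over $q\le2^j$. Hence (A2) gives

$$
h_{n+1}-h_{(j)}\in\omega_j\mathcal G,\qquad d_j\in2\omega_j\mathcal G,\qquad h_{(J)}\in\mathcal H+2L\mathcal G.\tag{4}
$$

Let $\mathcal U$ be a class that contains $0$ and is bounded by $1$. For $k\ge0$, put $a_k=\inf\{u:\log N(u,\mathcal U)\le2^k\}$ and fix a $2a_k$-net $\mathcal U_k\subset\mathcal U$ with $\log|\mathcal U_k|\le2^k$. For a linear functional $T$, define

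$$
\|T\|_{\mathcal U,s}=\sup_{k\ge0}\max_{v\in\mathcal U_k}\frac{|T(v)|}{\|v\|\sqrt{K2^k/s}+m2^k/s}.
$$

A function $e$ acts as the functional $\langle e,\cdot\rangle$, and $\|e\|_{\mathcal U,s}\le s\|e\|$. The approximate minimizers below can therefore be taken from countable dense sets, which makes them measurable.

- Let $\hat d_j(b)$ minimize $\|T_j-d\|_{\mathcal G,2^j}$ over $d\in b\mathcal G$, to within $1$.
- Given a class $\mathcal F$ bounded by $3$, let $\hat h_{(J)}$ minimize $\|S_J-h\|_{(\mathcal F-\mathcal F)/6,\,2^J}$ over $h\in\mathcal F$, to within $1$.

The estimator is

$$
\hat h=\hat h_{(J)}+\sum_{j=1}^J\hat d_j(b_j).\tag{5}
$$

With $\mathcal F=\mathcal H+2L\mathcal G$ and $b_j=2\omega_j$, it attains the upper bound in (3).

**Proof idea.** Write $E_j=\mathcal E_{2^j}(\omega_j\mathcal G)$. The triangle inequality gives the upper bound $(\sum_j\sqrt{E_j})^2$. A lower bound at a single scale gives at best $\max_jE_j$. Appendix B.1 shows that the truth is $\sum_jE_j$, in three steps.

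*Errors at different scales are almost orthogonal.* The error at a short scale is close to a small net of $\mathcal G$. The fit at a long scale is very accurate against such nets. The inner products of the errors therefore decay geometrically, even though the fits are biased and use the same data.

*One sample contains a separate problem for each scale.* We assign each observation at random to one scale and reveal the assignment. This increases the information about each scale by only a constant factor. It also makes the posterior a product, so the Bayes risks add.

*Local and global entropy agree after summation.* They can differ by an unbounded factor at one scale, but their contributions summed over all scales are comparable.

### 3.3 Explicit rates

**Corollary 3.3.** *Let $\mathcal H=\{0\}$ and $L=1$, and let $\mathcal G$ be fixed.*

*(i) The rate for tracking a single number, $R_n^*=O(n^{-2\nu/(2\nu+1)})$, is attainable if and only if*

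$$
\int_0^1\bigl(u\,\Gamma(u)^\nu\bigr)^{2/(2\nu+1)}\frac{du}u<\infty.
$$

*(ii) If $\nu=1/2$, then*

$$
R_n^*\asymp\inf_{0<\eta\le1}\Bigl\{\eta^2+\frac1{\sqrt n}\int_\eta^1\sqrt{\log N(u,\mathcal G)}\,du\Bigr\}.
$$

*(iii) If $\Gamma(u)\asymp u^{-\alpha}$ as $u\to0$, where $\alpha>0$, then*

$$
R_n^*\asymp\begin{cases}n^{-2\nu/(2\nu+1)},&\alpha\nu<1,\\ n^{-2\nu/(2\nu+1)}\log n,&\alpha\nu=1,\\ n^{-2/(2+\alpha)},&\alpha\nu>1.\end{cases}
$$

When $\alpha\nu<1$, a whole function can be tracked at the same rate as a scalar. When $\alpha\nu>1$, drift of constant total size leaves the stationary rate unchanged.

Part (ii) contains the integral of Dudley (1967). That integral can overestimate Gaussian suprema (Talagrand, 2014), but here it is sharp for every class. For example, the trigonometric ellipsoid with semiaxes $c\,i^{-1/2}/\log(i+1)$ is uniformly bounded and has finite Gaussian width. Its Dudley integral diverges, so $\sqrt n\,R_n^*\to\infty$.

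### 3.4 Lower bound for a single weight vector

**Proposition 3.4.** *Assume (A1) with $\mathcal H=\{0\}$. Fix $w\in\mathbb R^n$ with $\sum_tw_t=1$, and put $s=\lceil\|w\|_2^{-2}\rceil$. Suppose that one of the following holds.*

*(a) The weights are uniform on the last $s$ observations, and $\hat h$ is any symmetric function of these observations.*

*(b) The weights are arbitrary, and $\hat h=\sum_tw_tY_t\,k(Z_t,\cdot)$ for a fixed kernel $k\in L_2(Q\otimes Q)$.*

*Then, over independent observations satisfying (A2),*

$$
\sup\mathbb E\|\hat h-h_{n+1}\|^2\gtrsim M_s(L\mathcal G)+L^2R_{\mathcal G}^2(s/n)^{2\nu}.
$$

*In the setting of Corollary 3.3(iii), this is $\gtrsim n^{-2/(2+\alpha+1/\nu)}$ for every $s$.*

Case (a) includes windowed ERM with any hypothesis class and any penalty. Case (b) includes projection estimators with exponential or signed weights. For smoothness classes and $\nu\le1$, the bounds of Brock and Nagler (2026a) attain this slower rate up to logarithms.

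## 4 Dependence, unknown drift and covariate shift

### 4.1 Mixing data and unknown drift

The radii in (5) can be chosen from the data. Let $y=\log(e(J+1)/\delta)$, and let $C_*$ be the constant of Lemma A.1. Call $b\in\{2^k:k\in\mathbb Z\}$ *accepted* at scale $j$ if

$$
\|T_j-\hat d_j(b)\|_{\mathcal G,2^j}\le C_*y+1.
$$

Use the smallest accepted $b$ in (5). If there is no smallest one, set the $j$th correction to zero. This rule uses neither $\nu$ nor $L$.

**Theorem 4.1.** *Assume (A1), and let $\mathcal F$ be a class bounded by $3$ that contains $h_{(J)}$. With probability at least $1-2\delta$, the adaptive estimator has both of the following properties.*

*(i) Without any smoothness assumption, for all $b_j\ge0$ such that $d_j\in b_j\mathcal G$,*

$$
\|\hat h-h_{(0)}\|\lesssim y\Bigl[\mathcal E_{n/(K+m)}(\mathcal F)^{1/2}+\sum_{j=1}^J\mathcal E_{2^j/(K+mb_j)}(b_j\mathcal G)^{1/2}\Bigr].
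$$

*(ii) If (A2) holds, then*

$$
\|\hat h-h_{n+1}\|^2\lesssim y^2\Bigl[\mathcal E_{n/(K+m)}(\mathcal F)+\sum_{j=0}^J\mathcal E_{2^j/(K+m\omega_j)}(\omega_j\mathcal G)\Bigr].
$$

Under (A2), one may always take $\mathcal F=\mathcal H+2\mathcal G$. For independent data, $L=1$ and fixed $\delta$, adaptation then costs a factor $(\log\log n)^2$. In the drift terms, the block length $m$ is multiplied by the amplitude $\omega_j$. It matters only for windows longer than $n(mL)^{-1/\nu}$. No comparison between the $L_2$ norm and the sup-norm is needed.

### 4.2 Unknown covariate laws and nonconvex classes

Now let $Z_t$ have an unknown law $Q_t$. Assume $Q_t\le C_{\mathcal P}^2Q_{t'}$ for all $t,t'$. Within this bound the laws may change arbitrarily from one step to the next.

**Theorem 4.2.** *Let $n\ge2$. Let $\mathcal F,\mathcal G_1,\dots,\mathcal G_n$ be arbitrary classes such that $h_t\in\mathcal F$ for all $t$, and $h_t-h_{t'}\in\mathcal G_s$ whenever $|t-t'|\le s$. Suppose that $\epsilon^2\ge4/n$ and*

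$$
\log N_\infty(\epsilon,\mathcal F)\le n\epsilon^2,\qquad\log N_\infty(\epsilon,\mathcal G_s)\le s\epsilon^2\quad(1\le s\le n).
$$

*Then a sequence of least-squares fits on shrinking windows yields an estimator with*

$$
\mathbb E\|\hat h-h_{n+1}\|_{L_2(Q_{n+1})}^2\lesssim m\,\epsilon^2\,C_{\mathcal P}^2\exp\Bigl(4\sqrt{\log n\,\log C_{\mathcal P}}\Bigr)\log^4n+\delta.
$$

Under (A2) with $r=L=1$, $\mathcal H=\{0\}$ and $\log N_\infty(u,\mathcal G)\lesssim u^{-\alpha}$, we can take $\epsilon^2\asymp n^{-2/(2+\max\{\alpha,1/\nu\})}$. Under exponential mixing, take $\delta=1/n$ and $m\asymp\log n$. The exponent of Corollary 3.3 then persists under bounded unknown covariate shift.

## 5 Excess risk in selected models

**Smooth drift.** Table 1 takes $r=\nu=L=1$, $\mathcal H=\{0\}$ and a uniform design. The third column is the lower bound of Proposition 3.4, minimized over the weights.

*Table 1: Excess risk under Lipschitz drift in time.*

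| Class $\mathcal G$ | Stationary risk | One weight vector | Minimax risk |
|---|---|---|---|
| Finite-dimensional | $n^{-1}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| $a$-smooth on $[0,1]^p$, $a>p$ | $n^{-2a/(2a+p)}$ | $n^{-2a/(3a+p)}$ | $n^{-2/3}$ |
| Lipschitz or bounded variation on $[0,1]$ | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-2/3}\log n$ |
| $a$-smooth on $[0,1]^p$, $a<p$ | $n^{-2a/(2a+p)}$ | $n^{-2a/(3a+p)}$ | $n^{-2a/(2a+p)}$ |
| Shallow ReLU networks of bounded variation norm, dimension $p>3$ | $n^{-(p+3)/(2p+3)}$ | $n^{-(2p+6)/(5p+9)}$ | $n^{-(p+3)/(2p+3)}$ |

For a fixed finite-dimensional class, a single window has the right order. In the other rows it loses a power of $n$.

**Structural breaks.** Suppose the regression function jumps once, by an element of $\Delta\mathcal G$ with $\Delta\le1$, and that $d\ge1$ observations follow the jump. Let $r=1$, and let $\mathcal F$ be convex and contain both regimes. The estimator of Theorem 4.1 knows neither $d$ nor $\Delta$. With probability at least $1-2\delta$, it satisfies

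$$
\|\hat h-h_{n+1}\|^2\lesssim y^2\bigl[\mathcal E_{n/(K+m)}(\mathcal F)+\mathcal E_{d/(K+m\Delta)}(\Delta\mathcal G)\bigr].\tag{6}
$$

The full sample pays for the model, and the post-break sample pays only for the change.

## 6 Discussion

When drift has structure, the trade-off between window length and model complexity is a limitation of using one window. The minimax cost of drift is determined by the stationary learning curves of the rescaled drift class, with one term for each time scale.

Some questions remain open. The constant-factor characterization assumes square loss, independent data and a known covariate law. We do not know whether the additional factors in Section 4 are necessary. Proposition 3.4 does not cover nonlinear estimators with nonuniform weights. Finally, our estimators use covering nets, and efficient versions will have to exploit the particular class.

## Appendix A: Preliminary results

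Extend the definition of $\omega_j$ to all integers $j$, and put

$$
E_j=\inf_{u>0}\Bigl\{\omega_j^2u^2+\frac{\Gamma(u)}{2^j}\Bigr\},\qquad
\varepsilon_j^2=\inf_{u>0}\Bigl\{\omega_j^2u^2+\frac{(K+m\omega_j)\Gamma(u)}{2^j}\Bigr\}.
$$

Thus $E_j=\mathcal E_{2^j}(\omega_j\mathcal G)$ and $\varepsilon_j^2=\mathcal E_{2^j/(K+m\omega_j)}(\omega_j\mathcal G)$. If $K=m=1$ and $j\le J$, then $E_j\le\varepsilon_j^2\le2E_j$.

For each $u$, either $\Gamma(u)\ge\log2$, or $\Gamma(u)=0$ and $R_{\mathcal G}\le2u$. Since $\omega_0R_{\mathcal G}\le1$, it follows that

$$
\omega_0^2R_{\mathcal G}^2\lesssim E_0\le\varepsilon_0^2.\tag{7}
$$

### A.1 Coupling and concentration

We use Berbee's (1979) coupling in the following form. Split the sample into consecutive blocks of length $m$. There is a sequence $X^*$ in which every block has its original law, the even blocks are independent, the odd blocks are independent, and $\mathbb P(X^*\ne X)\le(n/m)\beta(m)$. For independent data we take $X^*=X$.

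**Lemma A.1.** *Let $\|a\|_\infty\le2^{r+2}/s$ and $\|a\|_1\le2^{r+2}$, and put $\xi(v)=\sum_ta_t\{Y_t^*v(Z_t^*)-\langle h_t,v\rangle\}$. There is a constant $C_*$, depending only on $r$, such that*

$$
\mathbb P(\|\xi\|_{\mathcal U,s}>C_*y)\le e^{-y}\qquad(y\ge1).
$$

*Proof.* Fix $v\in\mathcal U$. The sum over a block $B$ is bounded by $4m\|a\|_\infty$, and its variance is at most

$$
4\|v\|^2\sum_{t,t'\in B}|a_ta_{t'}|\,\rho(|t-t'|)\le4K\|v\|^2\sum_{t\in B}a_t^2.
$$

Also $\|a\|_2^2\le\|a\|_\infty\|a\|_1\lesssim1/s$. Bernstein's inequality, applied to the even and odd blocks separately, gives

$$
\mathbb P\Bigl(|\xi(v)|>C\bigl\{\|v\|\sqrt{Kx/s}+mx/s\bigr\}\Bigr)\le4e^{-x}.
$$

For $v\in\mathcal U_k$ take $x=4y2^k$, and set $C_*=4C$. A union bound leaves a probability of at most $4\sum_{k\ge0}e^{-3y2^k}\le e^{-y}$. ∎

### A.2 Almost orthogonality

**Lemma A.2.** *Let $e\in L_2(Q)$ and $g\in b\,\mathcal U$, and suppose $\gamma=\log N(u,\mathcal U)<\infty$. Then*

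$$
|\langle e,g\rangle|\le2bu\|e\|+2\|e\|_{\mathcal U,s}\Bigl\{(\|g\|+2bu)\sqrt{K\gamma/s}+bm\gamma/s\Bigr\}.
$$

*Proof.* If $\gamma=0$, then $\|g\|\le2bu$ because $0\in\mathcal U$, and the Cauchy–Schwarz inequality suffices.

Otherwise $\gamma\ge\log2$. The least $k\ge0$ with $2^k\ge\gamma$ satisfies $2^k\le2\gamma$ and $a_k\le u$. Choose $v\in\mathcal U_k$ with $\|g-bv\|\le2bu$. Bound $\langle e,g-bv\rangle$ by Cauchy–Schwarz. Bound $b\langle e,v\rangle$ by the definition of $\|e\|_{\mathcal U,s}$, using $\|bv\|\le\|g\|+2bu$. ∎

**Lemma A.3.** *(i) If $e\in6b\,\mathcal U$ and $\|e\|_{\mathcal U,s}\le V$ with $V\ge1$, then $\|e\|^2\lesssim V^2\mathcal E_{s/(K+mb)}(b\,\mathcal U)$.*

*(ii) For $1\le j\le J$, let $e_j\in6\omega_j\mathcal G$ and $\|e_j\|_{\mathcal G,2^j}\le V_j$ with $V_j\ge1$. These quantities may be random and arbitrarily dependent. Then*

$$
\mathbb E\Bigl\|\sum_{j=1}^Je_j\Bigr\|^2\lesssim\Bigl(\max_j\mathbb EV_j^2\Bigr)\sum_{j=1}^J\varepsilon_j^2.
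$$

*Proof.* (i) Fix $u$ with $\gamma=\log N(u,\mathcal U)<\infty$, and put $x^2=b^2u^2+(K+mb)\gamma/s$. Lemma A.2 with $g=e$ gives $\|e\|^2\lesssim V(x\|e\|+x^2)$. Hence $\|e\|\lesssim Vx$. Take the infimum over $u$.

(ii) By (i), $\|e_j\|\lesssim V_j\varepsilon_j$. Fix $i<j$ and let $l=\lfloor(i+j)/2\rfloor$. For $u$ with $\Gamma(u)<\infty$, put $x^2=\omega_l^2u^2+(K+m\omega_l)\Gamma(u)/2^l$. Then

$$
\omega_iu\le2^{-\nu(l-i)}x,\qquad(K+m\omega_i)\Gamma(u)/2^j\le2^{-(j-l)}x^2.
$$

Lemma A.2 with $e=e_j$, $g=e_i$ and $s=2^j$ gives

$$
|\langle e_i,e_j\rangle|\lesssim2^{-\nu(l-i)}x\,V_j\varepsilon_j+2^{-(j-l)/2}\,V_j(V_i\varepsilon_i+x)\,x.
$$

Take the infimum over $u$. With $c=\min\{\nu/2,1/4\}$, we obtain

$$
|\langle e_i,e_j\rangle|\lesssim V_iV_j\,2^{-c(j-i)}\bigl(\varepsilon_i^2+\varepsilon_l^2+\varepsilon_j^2\bigr).
$$

For a fixed gap $j-i$, each index occurs at most once in each of the roles $i$, $l$ and $j$. Take expectations, use $\mathbb EV_iV_j\le\max_k\mathbb EV_k^2$, and sum over the gaps. ∎

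### A.3 Local entropy

Let $D(u)\in[0,\infty]$ be the logarithm of the largest size of a subset of $\{g\in\mathcal G:\|g\|\le u\}$ whose pairwise distances exceed $u/2$. Define

$$
\lambda(\omega,s)^2=\sup_{u>0}\min\{\omega^2u^2,D(u)/s\},\qquad\lambda_j=\lambda(\omega_j,2^j).
$$

We have $D(u)=0$ for $u\ge4R_{\mathcal G}$, and $D(R_{\mathcal G})\ge\log2$. Consequently

$$
0<\lambda_j\le4\omega_jR_{\mathcal G},\qquad\lambda_0\gtrsim\omega_0R_{\mathcal G}.\tag{8}
$$

**Lemma A.4.** *Fix $c_0,C_0,\omega,s>0$. There is a finitely supported prior on $c_0\omega\mathcal G$ with the following property. In every experiment with $\mathrm{KL}(P_\theta,P_{\theta'})\le C_0s\|\theta-\theta'\|^2$, its Bayes risk for the loss $\|\hat\theta-\theta\|^2$ is at least $c\,\lambda(\omega,s)^2$. Here $c>0$ depends only on $c_0$ and $C_0$.*

*Proof.* Choose $u$ and a finite packing as in the definition of $D(u)$, of size $M\ge2$, such that

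$$
x^2:=\min\{\omega^2u^2,(\log M)/s\}\ge\lambda(\omega,s)^2/2.
$$

Multiply the packing by $c'x/u$, where $c'=\min\{c_0,(8C_0)^{-1/2}\}$, and take the uniform prior on the result. Its support lies in $c_0\omega\mathcal G$. The pairwise distances exceed $c'x/2$, and the pairwise divergences are at most $4C_0sc'^2x^2\le\frac12\log M$.

By Fano's inequality, the error probability $p$ of any decoder satisfies $h_2(p)+p\log M\ge\frac12\log M$, where $h_2$ is the binary entropy. Since $h_2(1/16)<0.34\log2$, this forces $p>1/16$. Nearest-point decoding errs only when the estimation error is at least $c'x/4$. The Bayes risk is therefore at least $(c'x)^2/256$. ∎

**Lemma A.5.** $\sum_{j=0}^JE_j\lesssim\sum_{j=0}^J\lambda_j^2$.

*Proof.* If $g,g'\in\mathcal G$, then $(g-g')/2\in\mathcal G$. Hence a ball of radius $2u$ centered in $\mathcal G$ contains at most $e^{D(u)}$ points of $\mathcal G$ with pairwise distances above $u$. A maximal such set is a $u$-net of the ball. Since $\Gamma$ vanishes on $[1,\infty)$,

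$$
\Gamma(u)\le\Gamma(2u)+D(u),\qquad\Gamma(u)\le\sum_{k\ge0}D(2^ku).\tag{9}
$$

Fix $j$. Put $\bar\lambda_j=\sup_{i\le j}2^{-(j-i)/4}\lambda_i$, where $i$ may be negative, and let $u=2\bar\lambda_j/\omega_j$. For $k\ge0$, let $q=\lfloor k/(\nu+1/4)\rfloor$. Then

$$
\omega_{j-q}2^ku=2^{1+k-\nu q}\bar\lambda_j\ge2^{1+q/4}\bar\lambda_j>\lambda_{j-q}.
$$

The definition of $\lambda_{j-q}$ now forces

$$
D(2^ku)\le2^{j-q}\lambda_{j-q}^2\le2^{j-q/2}\bar\lambda_j^2.
$$

Summing over $k$ in (9) gives $\Gamma(u)\lesssim2^j\bar\lambda_j^2$. Therefore

$$
E_j\lesssim\bar\lambda_j^2\le\sum_{i\le j}2^{-(j-i)/2}\lambda_i^2.
$$

Sum over $0\le j\le J$. By (8), the negative indices contribute $\sum_{i<0}\lambda_i^2\lesssim\lambda_0^2$. ∎

### A.4 From the sum to the integral

**Lemma A.6.** $\sum_{j=0}^JE_j\asymp I_n$.

*Proof.* Put $\mu_j(u)=\min\{\omega_j^2u^2,\Gamma(u)/2^j\}$. Then

$$
\sup_u\mu_j(u)\le E_j\le2\sup_u\mu_j(u).\tag{10}
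$$

The first inequality holds because $\Gamma$ is nonincreasing. For the second, note that $\omega_j^2u^2>\sup\mu_j$ forces $\Gamma(u)/2^j\le\sup\mu_j$.

Let $\kappa=Ln^{-\nu}$ and $\Phi(u)=(\kappa u\,\Gamma(u)^\nu)^{2/(2\nu+1)}$, so that the integrand of $I_n$ is $\Phi(u)/u$. When $0<\Gamma(u)<\infty$, put $\sigma(u)=(\Gamma(u)/(\kappa u)^2)^{1/(2\nu+1)}$. Direct substitution gives

$$
\omega_j^2u^2=\Phi(u)\bigl(2^j/\sigma(u)\bigr)^{2\nu},\qquad\Gamma(u)/2^j=\Phi(u)\,\sigma(u)/2^j.\tag{11}
$$

Hence $\sum_j\mu_j(u)\lesssim\Phi(u)$. This is trivially true when $\Gamma(u)\in\{0,\infty\}$.

*Upper bound on the sum.* Fix $\eta\in(0,1]$. For $u\le u'\le2u$ we have $\mu_j(u')\le4\mu_j(u)$ and $\Phi(u')\le4\Phi(u)$. By (10),

$$
E_j\lesssim\omega_j^2\eta^2+\sum_{k\ge1}\mu_j(2^k\eta).
$$

Summing over $j$ gives

$$
\sum_{j=0}^JE_j\lesssim L^2\eta^2+\sum_{k\ge1}\Phi(2^k\eta)\lesssim L^2\eta^2+\int_\eta^1\Phi(u)\frac{du}u.
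$$

*Lower bound on the sum.* Take $\eta=\min\{1,2\sqrt{E_J}/\omega_J\}$. Since $\omega_J\asymp L$, we have $L^2\eta^2\lesssim E_J$.

Let $\eta<u<1$ with $\Gamma(u)>0$. Then $\omega_J^2u^2>E_J\ge\mu_J(u)$. Thus $\Gamma(u)$ is finite and $\sigma(u)<2^J$. Assign $u$ to the integer $j\le J$ with $2^{j-1}\le\sigma(u)<2^j$. By (10) and (11),

$$
\Phi(u)\asymp\omega_j^2u^2\asymp\mu_j(u)\le E_j.
$$

The points assigned to $j$ therefore contribute at most a constant times

$$
\int_0^{C\sqrt{E_j}/\omega_j}\omega_j^2u\,du\lesssim E_j
$$

to the integral. Hence $I_n\lesssim\sum_{j\le J}E_j$. Finally, $E_j\le\omega_j^2R_{\mathcal G}^2$, so (7) gives $\sum_{j<0}E_j\lesssim E_0$. ∎

## Appendix B: Proofs of main results

### B.1 Proof of Theorem 3.2

**Upper bound.** Here $K=m=1$. Put $e_j=\hat d_j(2\omega_j)-d_j$. By (4), $e_j\in4\omega_j\mathcal G$. The minimizing property gives

$$
\|e_j\|_{\mathcal G,2^j}\le V_j:=1+2\|T_j-d_j\|_{\mathcal G,2^j}.
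$$

Lemma A.1 shows that $\mathbb EV_j^2\lesssim1$. Lemma A.3(ii) then yields $\mathbb E\|\sum_je_j\|^2\lesssim\sum_jE_j$.

Next, put $\mathcal U=(\mathcal F-\mathcal F)/6$ and $e=\hat h_{(J)}-h_{(J)}$. Then $e\in6\,\mathcal U$ and

$$
\|e\|_{\mathcal U,2^J}\le V:=1+2\|S_J-h_{(J)}\|_{\mathcal U,2^J}.
$$

Since $N(u/3,\mathcal U)\le N(u,\mathcal F)^2$ and $2^J\asymp n$, Lemma A.3(i) gives

$$
\|\hat h_{(J)}-h_{(J)}\|^2\lesssim V^2\,\mathcal E_{n/(K+m)}(\mathcal F).\tag{12}
$$

This deterministic bound holds for all $K$ and $m$. Again $\mathbb EV^2\lesssim1$. Adding nets of the two summands shows that

$$
\mathcal E_{n/2}(\mathcal H+2L\mathcal G)\lesssim\mathcal E_n(\mathcal H)+\mathcal E_n(L\mathcal G)\lesssim\mathcal E_n(\mathcal H)+E_J.
$$

Finally, $\|h_{n+1}-h_{(0)}\|^2\lesssim E_0$ by (4) and (7). The identity in (1) now gives

$$
R_n^*\lesssim\mathcal E_n(\mathcal H)+\sum_{j=0}^JE_j.\tag{13}
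$$

Apply the same minimum-distance rule to $2^j$ iid observations with uniform weights. Lemmas A.1 and A.3(i) give

$$
M_{2^j}(\omega_j\mathcal G)\lesssim E_j.\tag{14}
$$

**Lower bound, step 1: admissible paths.** Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put $\psi_j(\ell)=\psi(\ell/2^j)$. For $\theta_j\in c_0\omega_j\mathcal G$, let

$$
g_t=\sum_{j=0}^J\psi_j(n+1-t)\,\theta_j,\qquad\text{so that}\qquad g_{n+1}=\sum_{j=0}^J\theta_j.
$$

We claim that (A2) holds if $c_0$ is small enough, depending only on $r$ and $\nu$. Since $\sum_{j\le J}\omega_j\lesssim L$, we have $g_t\in L\mathcal G$.

For the differences, it suffices to bound the sum over $j$ of $\omega_j$ times the absolute $r$th difference of $\psi_j$ with step $q$. The terms with $2^j\le q$ contribute at most $2^r\sum_{2^j\le q}\omega_j\lesssim L(q/n)^\nu$. The derivatives $\psi_j^{(r)}$ vanish outside the disjoint intervals $(2^{j-1},2^j)$. At any lag $\ell$, the remaining terms therefore contribute at most

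$$
\int_{[0,q]^r}\sum_{2^j>q}\omega_j\bigl|\psi_j^{(r)}(\ell+x_1+\dots+x_r)\bigr|\,dx\lesssim q^r\sup_{2^j>q}\omega_j2^{-jr}\le L(q/n)^\nu.
$$

The last step uses $\nu\le r$. Convexity and symmetry of $\mathcal G$ prove the claim.

**Step 2: separating the scales.** For lags $\ell\ge1$, define

$$
p_{j,\ell}=c_1\Bigl[(\ell/2^j)^{1/2}\,\mathbf 1\{\ell\le2^j\}+\omega_j\Bigr].
$$

Both parts sum geometrically over $j$. We can thus choose $c_1>0$, depending only on $\nu$, with $\sum_{j=0}^Jp_{j,\ell}\le1$. Decrease $c_0$ so that $c_0\le\min\{c_1,1\}/2$.

Generate the observations independently over time, as follows. At lag $\ell=n+1-t$, draw $Z_t\sim Q$ and an independent label $A_t$. The label equals $j$ with probability $p_{j,\ell}$ and is blank otherwise. Given $Z_t$ and $A_t=j$, draw a sign $W_t\in\{-1,1\}$ with mean

$$
\psi_j(\ell)\,\theta_j(Z_t)/p_{j,\ell}\in[-1/2,1/2].
$$

If the label is blank, draw a fair sign. Fix $f\in\mathcal H$ and put $Y_t=f(Z_t)+W_t$. Then $|Y_t|\le2$ and $\mathbb E[Y_t\mid Z_t]=f(Z_t)+g_t(Z_t)$. We reveal the labels to the estimator, which can only lower the Bayes risk.

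The divergence between signs with means $a,b\in[-1/2,1/2]$ is at most $(a-b)^2/(1-b^2)\le\frac43(a-b)^2$. If two parameter vectors differ only in coordinate $j$, then

$$
\mathrm{KL}\le\frac43\|\theta_j-\theta_j'\|^2\sum_{\ell=1}^{2^j}\frac1{p_{j,\ell}}\le\frac8{3c_1}\,2^j\,\|\theta_j-\theta_j'\|^2.\tag{15}
$$

**Step 3: adding the risks.** Give the $\theta_j$ independent priors from Lemma A.4, with $\omega=\omega_j$, $s=2^j$ and $C_0=8/(3c_1)$. With the labels revealed, the likelihood is a product of factors that each involve only one $\theta_j$. The $\theta_j$ are therefore independent under the posterior, and the Bayes risk for $h_{n+1}$ is

$$
\mathbb E\Bigl\|\sum_j\bigl(\theta_j-\mathbb E[\theta_j\mid\text{data}]\bigr)\Bigr\|^2=\sum_j\mathbb E\bigl\|\theta_j-\mathbb E[\theta_j\mid\text{data}]\bigr\|^2.
$$

In the $j$th term, condition on the other coordinates and apply (15) and Lemma A.4. This gives $R_n^*\gtrsim\sum_{j=0}^J\lambda_j^2$. Constant paths give $R_n^*\ge M_n(\mathcal H)$.

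**Conclusion.** Lemma A.4, applied to $2^j$ iid signs with conditional mean $\theta(Z)$, gives $M_{2^j}(\omega_j\mathcal G)\gtrsim\lambda_j^2$. Together with (14) and Lemmas A.5 and A.6,

$$
\sum_j\lambda_j^2\lesssim\sum_jM_{2^j}(\omega_j\mathcal G)\lesssim\sum_jE_j\asymp I_n\lesssim\sum_j\lambda_j^2.
$$

This proves (2). Step 3 and (13) now give (3). ∎

### B.2 Proof of Proposition 3.4

Constant paths in $L\mathcal G$ satisfy (A2). In case (a), they immediately give the bound $M_s(L\mathcal G)$. In case (b), the bias under iid data does not depend on $w$. The variance is $\|w\|_2^2\ge1/s$ times that of one summand. The risk is thus at least that of the unweighted smoother on $s$ observations, whose worst case is at least $M_s(L\mathcal G)$.

For the second term, choose $g\in\mathcal G$ with $\|g\|\ge R_{\mathcal G}/2$. Put $\sigma=s/8$ and $a=cL(\sigma/n)^\nu$. The $r$th differences of $\psi(\cdot/\sigma)$ with step $q$ are $\lesssim\min\{1,(q/\sigma)^r\}\le(q/\sigma)^\nu$. For small $c$, the two paths with values

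$$
a\,\psi(\ell/\sigma)\,g\qquad\text{and}\qquad a\,\psi\bigl((s+1-\ell)/\sigma\bigr)\,g
$$

at lag $\ell$ therefore satisfy (A2). Use responses in $\{-1,1\}$.

In case (a), these paths are reversals of each other on the lags $1,\dots,s$. The estimator has the same law under both. Their targets are $ag$ and $0$, so one of the two risks is at least $a^2\|g\|^2/4$.

In case (b), use the first path. If $s\le8$, it vanishes at all positive lags. Otherwise it is nonzero at fewer than $s/8$ positive lags, and $\|w\|_2^2\le2/s$. In either case, Cauchy–Schwarz gives $h_w^*=c'ag$ with $|c'|\le1/2$. The smoother has the same mean under this path and under the constant path $h_w^*$. The targets are at least $a\|g\|/2$ apart, so one of the squared biases is at least $a^2\|g\|^2/16$.

The final assertion is derived in Appendix C. ∎

### B.3 Proof of Theorem 4.1

Apply Lemma A.1 to $T_j-d_j$ for $1\le j\le J$, and to $S_J-h_{(J)}$. With probability at least $1-2\delta$, the coupling succeeds and all $J+1$ seminorms are at most $C_*y$. We work on this event.

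Suppose $d_j\in b_j\mathcal G$. Then every grid value $b\ge b_j$ is accepted. If a smallest accepted value exists, it is at most $2b_j$. If none exists, arbitrarily small values are accepted. The inequality $\|\hat d_j(b)\|_{\mathcal G,2^j}\le2^jb$ then shows that the zero correction has residual at most $C_*y+1$.

In both cases, the error $e_j$ of the $j$th correction satisfies

$$
e_j\in3b_j\mathcal G,\qquad\|e_j\|_{\mathcal G,2^j}\le2C_*y+1.
$$

Part (i) follows from Lemma A.3(i), inequality (12) and the triangle inequality.

For part (ii), take $b_j=2\omega_j$. Apply Lemma A.3(ii) to each fixed outcome in the event, with $V_j=2C_*y+1$. Add (12) and the bound $\|h_{n+1}-h_{(0)}\|^2\lesssim\varepsilon_0^2$, which follows from (4) and (7). ∎

### B.4 Proof of Theorem 4.2

**A finite oracle inequality.** Consider $N$ independent observations and $M$ fixed candidate paths $\phi=(\phi_t)$, all bounded by $2$. We first recall why the least-squares choice $\hat\phi$ satisfies, for $0<\eta<1$,

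$$
(1-\eta)\,\mathbb E\frac1N\sum_t\|\hat\phi_t-h_t\|_{L_2(Q_t)}^2\le\min_\phi\frac1N\sum_t\|\phi_t-h_t\|_{L_2(Q_t)}^2+\frac{64\log M}{\eta N}.\tag{16}
$$

Let $\zeta_t(\phi)=(Y_t-\phi_t(Z_t))^2-(Y_t-h_t(Z_t))^2$. Then $|\zeta_t|\le16$, $\mathbb E\zeta_t=\|\phi_t-h_t\|^2_{L_2(Q_t)}$ and $\mathbb E\zeta_t^2\le64\,\mathbb E\zeta_t$. With $x=\eta/64$,

$$
\mathbb Ee^{-x\zeta_t}\le1-x\,\mathbb E\zeta_t+x^2\,\mathbb E\zeta_t^2\le e^{-x(1-\eta)\mathbb E\zeta_t}.
$$

Jensen's inequality gives $\mathbb E\max_\phi\sum_t\{(1-\eta)\mathbb E\zeta_t(\phi)-\zeta_t(\phi)\}\le(\log M)/x$. Since $\hat\phi$ minimizes $\sum_t\zeta_t(\phi)$, inequality (16) follows.

**The windows.** We may assume $m\epsilon^2\le1/2$, since otherwise the zero predictor suffices. Then $n\ge8$. Put

$$
\ell_n=\log_2n,\qquad b=\max\Bigl\{1,\Bigl\lceil\sqrt{\ell_n\log_2C_{\mathcal P}}\Bigr\rceil\Bigr\},\qquad\Lambda=2^b.
$$

Let $s_1$ be the largest power of two not exceeding $n/2$, and let $s_k=s_1\Lambda^{1-k}$. Let $k_*$ be the last index with $s_k\ge\epsilon^{-2}$. Then $1\le k_*\le\min\{\ell_n,1+\ell_n/b\}$.

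Window $k$ consists of the lags $s_k+1,\dots,2s_k$. The windows are disjoint. Keep only the lags divisible by $m$, which leaves at least $s_k/(2m)$ observations in window $k$. By Berbee's coupling, the retained observations agree with independent ones outside an event of probability $\delta$. This event adds at most $16\delta$ to the risk, so we may assume independence.

**One stage.** Stage $k$ receives a function $\hat f_{k-1}$ and a time $\tau_{k-1}$ from the previous window. At the first stage, read both $\hat f_0$ and $h_{\tau_0}$ as zero.

Partition window $k$ into dyadic blocks. Let $\pi_i(t)$ be the first time in the block of length $2^i$ containing $t$, and let $t_k$ be the first time in the window. Then

$$
h_t-h_{\tau_{k-1}}=(h_{t_k}-h_{\tau_{k-1}})+\sum_{i=1}^{\log_2s_k}\bigl(h_{\pi_{i-1}(t)}-h_{\pi_i(t)}\bigr).
$$

The first term lies in $\mathcal G_{2\Lambda s_k}$, or in $\mathcal F$ when $k=1$. The $i$th term lies in $\mathcal G_{2^{i-1}}$ and is constant in $t$ on each of $s_k/2^{i-1}$ blocks.

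Let each of these values range over a minimal sup-norm $\epsilon$-net of its class. This defines a fixed family of paths $\phi$ whose log-cardinality is at most $(2\Lambda+\ell_n)s_k\epsilon^2$. One of its members is uniformly within $\ell_n\epsilon$ of $h_t-h_{\tau_{k-1}}$.

Run least squares over the paths $\hat f_{k-1}+\phi_t$, clipped to $[-2,2]$. Draw $\tau_k$ uniformly from the retained times of the window, and let $\hat f_k$ be the fitted path at time $\tau_k$.

Put $x_k^2=\mathbb E\|\hat f_k-h_{\tau_k}\|^2_{L_2(Q_{\tau_k})}$, with $x_0=0$. Clipping does not increase the distance to $h_t$. Apply (16) conditionally on the earlier stages, with $\eta=1/\ell_n$, and use Minkowski's inequality. This gives

$$
x_k\le(1-1/\ell_n)^{-1/2}\Bigl(C_{\mathcal P}\,x_{k-1}+C\ell_n\sqrt{m\Lambda}\,\epsilon\Bigr).
$$

Since $k_*\le\ell_n$, we obtain $x_{k_*}\lesssim C_{\mathcal P}^{k_*-1}\ell_n^2\sqrt{m\Lambda}\,\epsilon$.

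**The final step.** Output $\hat h=\hat f_{k_*}$. Let $s_0=\lfloor1/(2\epsilon^2)\rfloor$, so that $s_0\ge1/(4\epsilon^2)$. Since $s_0\epsilon^2<\log2$, a single $\epsilon$-ball covers $\mathcal G_{s_0}$. This class contains $0$, so $h_t$ moves by at most $2\epsilon$ in sup-norm over $s_0$ steps. The lag of $\tau_{k_*}$ is less than $2\Lambda/\epsilon^2$. Hence $\|h_{\tau_{k_*}}-h_{n+1}\|_\infty\lesssim\Lambda\epsilon$.

After one more change of measure, the risk is at most a constant times $C_{\mathcal P}^{2k_*}\Lambda^2\ell_n^4m\epsilon^2$. By the choice of $b$,

$$
C_{\mathcal P}^{2k_*}\Lambda^2\le C_{\mathcal P}^{2+2\ell_n/b}\,4^b\le4C_{\mathcal P}^2\exp\Bigl(4\sqrt{\log n\,\log C_{\mathcal P}}\Bigr).\qquad∎
$$

## Appendix C: Derivations for the applications

**Corollary 3.3.** Put $q=2/(2\nu+1)$. For $L=1$,

$$
n^{\nu q}I_n=\inf_{0<\eta\le1}\Bigl\{n^{\nu q}\eta^2+\int_\eta^1(u\,\Gamma(u)^\nu)^q\frac{du}u\Bigr\}.
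$$

This increases to the full integral as $n\to\infty$, which proves (i). Part (ii) is the case $q=1$.

For (iii), the integrand has order $u^{(1-\alpha\nu)q-1}$ near zero. If $\alpha\nu<1$, the integral converges. If $\alpha\nu=1$, it has order $\log(1/\eta)$, and the infimum has order $\log n$. If $\alpha\nu>1$, it has order $\eta^{-(\alpha\nu-1)q}$. Since $2-q=2\nu q$, balancing the two terms gives $\eta\asymp n^{-1/(2+\alpha)}$.

**The rate in Proposition 3.4.** Choose a fixed $k$ with $\Gamma(2^ku)\le\Gamma(u)/2$ for all small $u$. By (9), $D(2^iu)\gtrsim u^{-\alpha}$ for some $i<k$. Take $u$ to be a small multiple of $s^{-1/(2+\alpha)}$. Lemma A.4 then gives $M_s(\mathcal G)\gtrsim s^{-2/(2+\alpha)}$. Finally,

$$
\min_s\bigl\{s^{-2/(2+\alpha)}+(s/n)^{2\nu}\bigr\}\asymp n^{-2/(2+\alpha+1/\nu)}.
$$

**The choice of $\epsilon$ after Theorem 4.2.** Take $\mathcal F=\mathcal G$ and $\mathcal G_s=(s/n)^\nu\mathcal G$. The entropy of $\mathcal G_s$ at radius $\epsilon$ vanishes for $s\le n\epsilon^{1/\nu}$. For larger $s$, it suffices that $C\{(s/n)^\nu/\epsilon\}^\alpha\le s\epsilon^2$. Both sides are powers of $s$, so only the endpoints need checking. They give $n\epsilon^{2+1/\nu}\ge C$ and $n\epsilon^{2+\alpha}\ge C$.

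**Table 1.** For a finite-dimensional class, $\Gamma(u)\lesssim\log(2/u)$, so the integral in Corollary 3.3(i) converges. The other rows use Corollary 3.3(iii) with the following $L_2$ entropy exponents.

- Hölder balls of smoothness $a$ on $[0,1]^p$ have $\alpha=p/a$, and bounded-variation balls on $[0,1]$ have $\alpha=1$ (Kolmogorov and Tikhomirov, 1959; Birman and Solomjak, 1967).
- The closed symmetric convex hull of normalized ReLU units on the unit ball of $\mathbb R^p$, $p\ge2$, has $\alpha=2p/(p+3)$ (Siegel and Xu, 2024).

**Structural breaks.** Let $g\in\Delta\mathcal G$ be the old regression function minus the new one. Then $h_{(j)}=h_{n+1}+(1-d/2^j)_+\,g$, and in particular $h_{(0)}=h_{n+1}$. We may take $b_j=0$ when $2^j\le d$, and $b_j=\Delta d/2^j$ otherwise. In the second case,

$$
\mathcal E_{2^j/(K+mb_j)}(b_j\mathcal G)\le\frac d{2^j}\,\mathcal E_{d/(K+m\Delta)}(\Delta\mathcal G).
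$$

The square roots sum geometrically, and Theorem 4.1(i) gives (6).
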